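\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Pbar}{\overline P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\e}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{Conditional Probability Estimation with Unboundedly Many Labels:\\
Optimal Regret in Polylogarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online prediction of a label from $d$ real features when new
labels keep arriving. For fixed $d$, we give a tree-based algorithm
that uses polylogarithmic amortized time per example and competes with
every softmax model with bounded weights and any number of labels. On
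$T$ examples with independent features and $n$ distinct, adversarially
chosen labels, its log loss regret is
$\Ot(\min\{n,T^{(d+1)/(d+3)}\})$. This is optimal up to logarithmic
factors, even with unlimited computation. For arbitrary classes of
scoring functions we express the stochastic minimax regret through
packing numbers. We also prove that sublinear worst-case regret is
possible with unboundedly many labels exactly when it is possible with
two.
\end{abstract}

\section{Introduction}
How well can the conditional probability of a label be estimated when
the label set grows with the data, and there is no time to look at most
of it? The conditional probability tree of Beygelzimer, Langford,
Lifshits, Sorkin and Strehl~\cite{cpt} meets the computational demand.
It accepts new labels as they come and touches $O(\log n)$ regressors
per example. Its guarantee, however, is relative to the regret of those
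regressors, and nothing ensures that the tree gives them problems they
can solve.

There is also a statistical obstacle. The advertising data
in~\cite{cpt} has only tens of examples per label. Regret bounds that
pay for each label's parameters give no vanishing average regret when
$n$ is proportional to the sample size $T$, even for algorithms that
take $\Omega(n)$ time per example. We address both issues with a tree
in which labels with similar histories share a regressor.

\subsection{Main Results}
Section~\ref{sec:online} gives an algorithm that competes with the
softmax models $P(y\mid x)\propto\exp(b_y+w_y\cdot x)$, where
$x\in[-1,1]^d$, the $w_y$ are bounded and the $b_y$ are arbitrary. The
learner must predict that a label is new, but need not guess its name.
Its expected regret is
\[
\Ot\big(\min\{n,\;T^{(d+1)/(d+3)}\}\big),
\]
so labels beyond the first $T^{(d+1)/(d+3)}$ cost nothing further.
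Probabilities are exactly normalized and take polylogarithmic time to
evaluate. Updates take polylogarithmic expected amortized time. The
features are drawn independently from any unknown distribution, and
the labels may be adversarial.

The benchmark also says how much a better tree could gain. On every
softmax source, the algorithm's loss is within this bound of every
predictor that treats labels as opaque identifiers, including one
designed for that source.

Section~\ref{sec:packing} proves a matching lower bound as part of a
result for arbitrary score classes. If $N(\e)$ is the packing number
of the scores, the minimax regret is governed by the balance
$T\e^2\approx N(\e)$. The usual balance for a fixed label set has
$\log N(\e)$ on the right. Thus $N(\e)\asymp\e^{-v}$ gives regret
$T^{v/(v+2)}$ up to logarithms, and $\log N(\e)\asymp\e^{-p}$ gives
$\Theta(T/\log^{2/p}T)$.

Section~\ref{sec:adv} allows adversarial features as well. It shows
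that any bounded score class that can be learned online with two labels
can be learned with an unbounded number.

The fast algorithm is a result for fixed dimension. Its logarithmic
factors are $(\log T)^{O(d+1)}$, its constants depend heavily on the
weight bound, and we have not tested it empirically. The learners of
Section~\ref{sec:general} are not efficient. We leave open whether the
same rate and speed are possible with adversarial features.

\subsection{Prior Work}
Later logarithmic time methods~\cite{lom,recall,plt} have guarantees
that depend on the regret or the weak learnability of the node
problems. Online multiclass logistic regression has unconditional
regret bounds~\cite{foster,akz,jgr}, and lower bounds for moderate
numbers of labels~\cite{shamir}. These algorithms allow adversarial
features and depend far better on $d$ and the weight bound than ours.
They take $\Omega(n)$ time per example, and their regret bounds grow at
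least linearly in $n$.

Our benchmark is the pattern probability of Orlitsky, Santhanam and
Zhang~\cite{osz}, conditioned on the features. Without features, its
minimax regret is $T^{1/3}$ up to logarithms~\cite{acharya}. The
related competitive estimation problem~\cite{os} was solved up to
logarithms by Han, Niles-Weed, Shen and Wu~\cite{han}. These are the
closest statistical results we know, and they concern $d=0$.

The ideal predictor in our analysis is the empirical Bayes rule of
Good and Robbins~\cite{good,robbins}, in the Poisson form familiar from
normalized random measures~\cite{jlp}. Passing through an oracle that
treats labels separately is also the plan of~\cite{han}. Storing sums
of polynomial features in a label tree is due to Blanc and
Rendle~\cite{blanc}. Section~\ref{sec:packing} adapts the entropy
method of Yang and Barron~\cite{yb}. Section~\ref{sec:adv} uses the
mistake-bounded rule of~\cite{rst} and a form of the fractional covers
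of~\cite{alon}.

\subsection{Outline}
Section~\ref{sec:static} analyzes an ideal predictor that knows the
population of label parameters. Section~\ref{sec:online} builds a tree
that learns to imitate it. Section~\ref{sec:general} treats arbitrary
score classes and can be read on its own.

\section{Problem Setting}\label{sec:setting}
There are $T$ rounds, with $T$ known. In round $t$ the learner sees
$x_t\in X$ and announces a distribution $Q_t$ on a set $Y_t$, which
consists of the labels seen so far and a symbol $\star$ meaning
``new''. It then sees $y_t$ and pays $-\log Q_t(y_t)$. Here and below,
an unseen $y_t$ is read as $\star$ when it is used as an element of
$Y_t$. Let $n$ be the number of distinct labels in the sequence.

Fix a class $F$ of uniformly bounded functions on $X$. A \emph{model}
is a finite list, of any length, of scores $b_j+f_j$ with
$b_j\in\mathbb R$ and $f_j\in F$. It predicts
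\[
P(j\mid x)=e^{b_j+f_j(x)}/Z(x),\qquad Z(x)=\sum_j e^{b_j+f_j(x)}.
\]
We shift the offsets so that $\sum_je^{b_j}=1$. The \emph{pattern} of
a label sequence records which of its entries are equal. The model
gives the observed pattern probability
\[
\Pbar=\sum_\sigma\prod_{t=1}^TP(\sigma(y_t)\mid x_t)\le1,
\]
where $\sigma$ ranges over injections from the observed labels to the
model's labels. The regret is
\[
\Reg=-\sum_{t=1}^T\log Q_t(y_t)+\sup_P\log\Pbar .
\]

Since $\Pbar$ is at least each of its terms, $\Reg$ dominates the
regret against the best model fitted in hindsight with separate
parameters for every label. Moreover, if the labels are drawn from $P$,
then $\Pbar$ is the true conditional law of the pattern. No learner
that uses labels only through equality tests then has expected loss
below $-\E\log\Pbar$.

Until Section~\ref{sec:general}, $X=[-1,1]^d$ and
$F=\{x\mapsto w\cdot x:w\in[-B,B]^d\}$ with $B>0$. Each $x_t$ is drawn
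from an unknown distribution $\mu$, independently of the past. The
label $y_t$ may depend arbitrarily on $x_t$, $Q_t$ and the past. This
includes independent samples from any joint distribution. Put
\[
D=d+1,\quad z=(1,x),\quad L=\log T,\quad M=T^{2/(d+3)},\quad
K=T/M=M^{D/2}.
\]
Positive constants $c,C$ depend only on $d$ and $B$ and may change
between uses. We assume that $T$ exceeds such a constant. The notation
$\Ot$ hides a factor $CL^{O(D)}$, and time counts arithmetic operations.

\section{Probabilistic Prediction Given a Population}\label{sec:static}
In this section a model and a sequence are fixed. We match the model's
pattern probability with a predictor that scores each label from that
label's own history.

\subsection{Ideal Rates}
For $\theta=(b,w)$ let
\[
p_\theta(x)=e^{\theta\cdot z}/Z(x),\qquad
\lambda(\theta)=\E_{x\sim\mu}\,p_\theta(x).
\]
Both lie between $ce^b$ and $Ce^b$, and the model's parameters satisfy
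$\sum_j\lambda(\theta_j)=1$.

A \emph{population} is a measure $\nu=\nu_0+\nu_1$ on
$\Theta=[-3L,L]\times[-B,B]^d$, where $\nu_0$ is the uniform
probability measure, $\nu_1(\Theta)\le T^2$ and $\int e^b\,d\nu_1\le e$.
Define
\[
\Psi(S,t)=\int e^{\theta\cdot S-t\lambda(\theta)}\,d\nu(\theta).
\]
Let $S_y^t$ be the sum of $z_s$ over the rounds $s\le t$ with $y_s=y$.
Its first coordinate is the count of $y$. The \emph{ideal rates} in
round $t$ are
\begin{equation}\label{ideal}
h_t(y,x)=\frac{\Psi(S_y^{t-1}+z,t)}{Z(x)\,\Psi(S_y^{t-1},t)},\qquad
h_t(\star,x)=\frac{\Psi(z,t)}{Z(x)} .
\end{equation}
Rates need not sum to one, so we measure them by the Poisson loss
\[
\cL_t(h)=-\log h(y_t,x_t)+\sum_{y\in Y_t}\E_{x\sim\mu}h(y,x)-1 .
\]

\begin{theorem}\label{thm:ideal}
For every model and sequence there is a population with
\[
\sum_{t=1}^T\cL_t(h_t)\le-\log\Pbar+C\min\{n,KL^2\}.
\]
\end{theorem}
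\begin{proof}
Consider the potential $\Phi_t=\Psi(0,t)+\sum_y\log\Psi(S_y^t,t)$,
where the sum is over labels seen by round $t$. For a previously seen
$y$ and $S=S_y^{t-1}$, the ratio $\Psi(S,t-1)/\Psi(S,t)$ is the mean of
$e^{\lambda}$ under the measure proportional to
$e^{\theta\cdot S-t\lambda}d\nu$. The mean of $\lambda$ under this
measure is $\E_xh_t(y,x)$. By Jensen's inequality, the term of $y$ in
the potential grows in round $t$ by at most
\begin{equation}\label{increment}
\one[y_t=y]\log\big(h_t(y,x_t)Z(x_t)\big)-\E_xh_t(y,x).
\end{equation}
The same expression with $y=\star$ bounds the change in $\Psi(0,t)$
plus any newly created term, because $e^\lambda-1\ge\lambda$. Summing,
\begin{equation}\label{telescope}
\sum_t\cL_t(h_t)\le\Phi_0-\Phi_T-T+\sum_t\log Z(x_t).
\end{equation}
Lemma~\ref{lem:poisson} bounds the right side.
\end{proof}

The lemma removes the constraint that $\sigma$ be injective.

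\begin{lemma}\label{lem:poisson}
Some population satisfies
\[
\log\Pbar\le\Phi_T-\Phi_0+T-\sum_t\log Z(x_t)+C\min\{n,KL^2\}.
\]
\end{lemma}
\begin{proof}
Write $S_y=S_y^T$ and $\Lambda=T\lambda$. Then
\[
\Pbar\,e^{-T}\prod_tZ(x_t)
=\sum_\sigma\exp\Big(\sum_y\theta_{\sigma(y)}\cdot S_y
-\sum_j\Lambda(\theta_j)\Big)=:A .
\]
We will change the $\theta_j$ in $A$ while holding the function
$\Lambda$ fixed. Call $j$ \emph{small} if $b_j<-2L$, and \emph{large}
otherwise.

Round the coordinates of the large $\theta_j$, independently and
without bias, to a grid in $[-2L,0]\times[-B,B]^d$ with mesh at most
$M^{-1/2}$ and at most $CLK$ points. By Hoeffding's lemma, the
expectation of $\sum_j\Lambda(\theta_j)$ becomes at most
$Te^{D/(8M)}\le T+CK$. Jensen's inequality, applied to each term, shows
that some rounding decreases $\log A$ by at most $CK$. Fix it.

Let $\nu_1$ put unit mass at each rounded large $\theta_j$, and mass
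$q_j=T^2e^{b_j}<1$ at $\theta_j^\circ=(-2L,w_j)$ for each small $j$.
This meets the conditions on a population.

Group the injections by the grid point or small label assigned to each
observed label. Suppose that a grid point $\theta$ carries $N\le T^2$
labels and is used $r$ times. Put $u=e^{-\Lambda(\theta)}$. From
$N!\le e\sqrt N(N/e)^N$ and $(Nu)^{N-r}/(N-r)!\le e^{Nu}$ we get
\[
\frac{N!}{(N-r)!}\,u^N\le e\sqrt N\,(Nu)^re^{-N(1-u)} .
\]
When $r=0$ the factor $e\sqrt N$ is unnecessary. For small $j$,
\[
e^{-\Lambda(\theta_j)}\le
\exp\big(-q_j(1-e^{-\Lambda(\theta_j^\circ)})\big),\qquad
e^{\theta_j\cdot S_y}\le
e^{C/T}q_je^{\theta_j^\circ\cdot S_y-\Lambda(\theta_j^\circ)},
\]
since every count is at least one and $\Lambda(\theta_j^\circ)\le C/T$.
Summing over all assignments gives
\[
A\le C(eT)^{CLK}\exp\Big(-\int(1-e^{-\Lambda})\,d\nu_1\Big)
\prod_y\int e^{\theta\cdot S_y-\Lambda(\theta)}\,d\nu_1 .
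\]
Replacing $\nu_1$ by $\nu$ costs at most a factor $e$, and turns the
last two factors into $e^{\Phi_T-\Phi_0}$. This gives the bound
$CKL^2$.

For the bound $Cn$, omit the rounding and treat each large label as a
separate point with $N=1$. Each assignment uses at most $n$ points, at
a factor $e$ apiece.
\end{proof}

\subsection{The Posterior of One Label}
The next lemma shows that a label's history localizes its parameter.
The bounds are uniform over populations and over $\mu$. Let
$\Gamma=\E_{x\sim\mu}zz^\top$.

\begin{lemma}\label{lem:post}
Let $1\le t\le T$ and $|S|\le CT$, and suppose that the first
coordinate $m$ of $S$ lies in $[1/2,2t]$. Let $\hat\theta$ maximize
$\phi(\theta)=\theta\cdot S-t\lambda(\theta)$ on $\Theta$. Put
$R=\phi(\hat\theta)-\phi$, and let $\pi$ be the probability measure
proportional to $e^\phi d\nu$. Then:
\begin{enumerate}
\item[(a)] $|\log\Psi(S,t)-\phi(\hat\theta)|\le CL$ and
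$\E_\pi e^R\le T^C$.
\item[(b)] $t\lambda(\hat\theta)=m$ and $t\,\E_\pi\lambda\le 2m+CL$.
\item[(c)] $\sqrt m\,|\Gamma^{1/2}(\theta-\hat\theta)|
+|\theta-\hat\theta|\le C(1+R(\theta))$ on $\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\phi$ is $CT^2$-Lipschitz on $\Theta$, and $\nu_0$ gives
mass at least $T^{-C}$ to the ball of radius $T^{-2}$ around
$\hat\theta$. Also $\nu(\Theta)\le T^2+1$. This proves the first part
of (a). The second follows from
$\E_\pi e^R=e^{\phi(\hat\theta)}\nu(\Theta)/\Psi(S,t)$.

The derivative $\partial_b\phi=m-t\lambda$ is positive at $b=-3L$ and
negative at $b=L$, so $t\lambda(\hat\theta)=m$. Put
$U(x)=(\theta-\hat\theta)\cdot z$. Optimality gives
$\nabla\phi(\hat\theta)\cdot(\theta-\hat\theta)\le0$, and hence
\begin{equation}\label{bregman}
R(\theta)\ge t\,\E_x\big[p_{\hat\theta}(x)(e^U-1-U)\big].
\end{equation}
Since $e^U\le2(e^U-1-U)+2$, we have $t\lambda(\theta)\le2R(\theta)+2m$.
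By (a) and Jensen's inequality $\E_\pi R\le CL$, which proves (b).

Let $s=|\Gamma^{1/2}(\theta-\hat\theta)|=(\E_xU^2)^{1/2}$. The function
$U$ stays within $2Bd$ of the constant $b-\hat b$. Thus both $\sup|U|$
and $|\theta-\hat\theta|$ are at most $s+C$. Using
$e^U-1-U\ge U^2/(2+|U|)$ and $tp_{\hat\theta}\ge cm$ in
\eqref{bregman} gives $R\ge cms^2/(1+s)$. Considering $s\le1$ and $s>1$
separately proves (c).
\end{proof}

For a label with count $m$ we have $h_t(y,x)=\E_\pi p_\theta(x)$.
Consequently
\begin{equation}\label{range}
T^{-4}\le h_t(y,x)\le CLm/t,\qquad T^{-4}\le h_t(\star,x)\le C .
\end{equation}
For $\star$, the lower bound comes from the part of $\nu_0$ with
$b\le1-3L$. The upper bound uses $\int e^bd\nu_1\le e$ and
$\lambda e^{-t\lambda}\le1$.

\section{Online Tree Construction}\label{sec:online}
The learner knows none of $\nu$, $Z$ and $\lambda$. However, the ideal
rate of a label with count $m$ is nearly a low-degree polynomial of its
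statistic $S$ over a window of width about $\sqrt m$. This window
drifts in proportion to $t$. We therefore group rare labels by $S/t$
and let each group learn its own polynomials.

\subsection{Tree Building Algorithm}
Put $\rho=L^{-2}$ and $\alpha=L^{-3}$. In the first
$T_0=\lceil KL^2\rceil$ rounds, predict uniformly on $Y_t$. Then set
\[
G=\frac1{T_0}\sum_{t\le T_0}z_tz_t^\top+\frac IM .
\]
Divide the remaining rounds into $O(L/\rho)$ \emph{blocks}, where the
block starting at $t_0$ contains the rounds $t_0\le t<(1+\rho)t_0$.

\paragraph{Groups.}
At the start of round $t$, a label $y$ has statistic $S_y$, count $m_y$
and level $i=\lfloor\log_2m_y\rfloor$. Its \emph{weight} is
$\omega_y=2^i/t_0$. Its \emph{size} $\kappa_y$ is the sum of
$z_s^\top G^{-1}z_s$ over its past occurrences. The label is
\emph{heavy} if $\kappa_y>M$, and \emph{light} otherwise.

For a light label compute
\[
v_y=\frac{t_0}{t}\cdot\frac{G^{-1/2}S_y}{\rho\,2^{i/2}} .
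\]
Put it in group $(i,\lfloor v_y\rfloor)$ and set
$\zeta=v_y-\lfloor v_y\rfloor$, with floors taken coordinatewise. A
heavy label is alone in a group named $(i,y)$ and has $\zeta=0$. The
outcome $\star$ also has its own group, with $\zeta=0$ and
$\omega_\star=1$. The total weight $W_t=\sum_{y\in Y_t}\omega_y$ lies
in $[1,3]$.

The \emph{cell} of a pair $(y,x)$ consists of the current block, the
group of $y$, and $\lfloor x/\rho\rfloor$. The pair's local coordinates
are
\[
u=(\zeta,\tau,\xi)\in[0,1]^{2D},\qquad
\tau=\frac{t/t_0-1}{\rho},\qquad \xi=x/\rho-\lfloor x/\rho\rfloor .
\]
A cell is \emph{occupied} if its group is nonempty at some time in its
block.

\paragraph{Regressors.}
Let $\cP_a$ be the set of polynomials in $u$ of degree at most $L$ whose
constant term lies in $[a,2a]$ and whose other coefficients have
absolute sum at most $a/2$. Let $\cP$ be the union of the $\cP_a$ over
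powers of two $a\in[T^{-3},L]$. These polynomials have
$J\le(L+1)^{2D}$ coefficients and take values in $[T^{-3}/2,3L]$ on the
unit cube.

Each cell $q$ runs one copy of Online Newton Step~\cite{hak} on each
$\cP_a$. It averages their polynomials using exponential weights with
rate $\alpha$, and we call the average $\hat g_q$. A cell's regressors
are created when first needed.

\begin{quote}
\textbf{Algorithm 1} (round $t>T_0$)
\begin{enumerate}
\item Bring the groups up to date.
\item Predict $Q_t(y)\propto\hat h_t(y,x_t)$. Here
$\hat h_t(y,x)=\omega_y\,\hat g_q(u)^2$, where $q$ and $u$ are the cell
and coordinates of $(y,x)$.
\item Observe $y_t$. Draw $y'\in Y_t$ with probability
$\omega_{y'}/W_t$. Let $(q_t,u_t)$ and $(q_t',u_t')$ be the cells and
coordinates of $(y_t,x_t)$ and $(y',x_t)$.
\item Update each $q\in\{q_t,q_t'\}$ with the loss
\[
\begin{split}
\ell_{q,t}(g)={}&-2\,\one[q=q_t]\log g(u_t)\\
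&+\one[q=q_t']\,W_t\Big(g(u_t')^2
-\tfrac12\big(g(u_t')-\hat g_q(u_t')\big)^2\Big).
\end{split}
\]
\end{enumerate}
\end{quote}

\paragraph{The tree.}
The labels of each group form the leaves of a balanced search tree.
Each node stores the total weight below it and the sums, over those
labels, of all monomials in $S_y$ of degree at most $2L$. For fixed $t$
and $x$, the rates in a group are given by one polynomial in $S_y$. The
total rate of a subtree is therefore an inner product with its stored
sums.

The nonempty groups form the leaves of another balanced tree. For each
of the $O(\rho^{-d})$ values of $\lfloor x/\rho\rfloor$, a node of this
tree stores the total rate below it as a polynomial in $t$, $1/t$ and
$x$. It also stores the total weight. Dividing the rate of a child by
that of its parent gives a conditional probability tree of depth
$O(\log(n+1))$ whose leaf probabilities are $Q_t$.

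To adapt to small $n$, we also run a second copy in which $T_0=0$ and
every label is treated as heavy. The full algorithm is the Bayes
mixture of the two copies with equal prior weights.

\subsection{Tree Building Analysis}

\begin{theorem}\label{thm:main}
For every $\mu$ and every way of choosing the labels, the full
algorithm has
\[
\E\Reg=\Ot\big(\min\{\E n,\;T^{(d+1)/(d+3)}\}\big).
\]
Evaluating $Q_t(y)$ or sampling from $Q_t$ takes time $\Ot(1)$, and the
expected total time for updates is $\Ot(T)$.
\end{theorem}

We prove four claims about the first copy. Let $n_h$ be its final
number of heavy labels and put $\Gamma'=\Gamma+I/M$. Call the initial
sample \emph{good} if $\Gamma'/2\preceq G\preceq2\Gamma'$.

\begin{claim}\label{cl:count}
The initial sample is good with probability at least $1-T^{-3}$. Given
a good sample, the expected total size after any round $t\ge T_0$ is at
most $2Dt$, and $\E n_h\le2DK$. There are $\Ot(K+n_h)$ occupied cells.
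\end{claim}
\begin{proof}
If $d=0$ then $G=\Gamma'$. Otherwise $K\ge M$. The matrix Chernoff
bound~\cite{tropp} says that an average of $T_0$ independent positive
semidefinite $D\times D$ matrices, each with mean $I$ and norm at most
$r$, has its spectrum in $[1/2,2]$ except with probability
$2De^{-T_0/(8r)}$. Apply it to
$\Gamma'^{-1/2}(z_tz_t^\top+I/M)\Gamma'^{-1/2}$ with $r=DM+1$.

The initial rounds contribute at most $DT_0$ to the total size. Each
later round contributes $\operatorname{tr}(G^{-1}\Gamma)\le2D$ in
expectation. Hence $\E n_h\le2DT/M$.

Cauchy--Schwarz gives $z^\top G^{-1}z\ge1/G_{11}\ge1/2$ and
$|G^{-1/2}S_y|^2\le m_y\kappa_y$. Thus
\begin{equation}\label{size}
m_y\le2\kappa_y,\qquad |v_y|\le\sqrt{2\kappa_y}/\rho .
\end{equation}
At each level, the light labels use at most $(C\sqrt M/\rho)^D=\Ot(K)$
groups. Each heavy label uses $O(L)$ groups, and each group gives
$\Ot(1)$ cells.
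\end{proof}

\begin{claim}\label{cl:time}
The time bounds of Theorem~\ref{thm:main} hold.
\end{claim}
\begin{proof}
Each node stores $\Ot(1)$ numbers. A prediction, a sample, a move of one
label or a change of one regressor touches $O(L)$ nodes. A Newton step
solves a convex quadratic program of size $\Ot(1)$. Solving it to
inverse polynomial accuracy takes time $\Ot(1)$ and has negligible
effect on the regret.

It remains to count moves. Within a block and between occurrences of
$y$, the vector $v_y$ is proportional to $1/t$. The next change of
$\lfloor v_y\rfloor$ can therefore be computed and kept in a priority
queue. The number of changes in such an interval is at most $D$ plus
the $\ell_1$ distance traveled. By \eqref{size}, these distances sum
over the block to $O(\sqrt{\kappa_y})=O(\kappa_y)$, where $\kappa_y$ is
the size at the end of the block.

Including a complete rebuild at its start, a block thus needs
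$O(t_0+\sum_y\kappa_y)$ moves. Given a good sample, this is $O(t_0)$ in
expectation, and the $t_0$ sum to $O(T/\rho)$. Otherwise there are
$O(T^2)$ moves in all, and this case has probability at most $T^{-3}$.
\end{proof}

The next claim says that the problems given to the cells can be solved.

\begin{claim}\label{cl:approx}
Suppose that the initial sample is good. For every model and sequence
there are $g_q\in\cP$, one per occupied cell, whose rates
$\tilde h_t=\omega_yg_q(u)^2$ satisfy
\[
\sum_{t>T_0}\cL_t(\tilde h_t)\le-\log\Pbar+\Ot(K+n_h).
\]
\end{claim}
\begin{proof}
Start from the ideal rates of Theorem~\ref{thm:ideal}.

\emph{Freezing the heavy labels.} Within a block, a heavy label $y$
belongs to group $(i,y)$ for an interval of rounds $[t_1,t_2]$. Let
$\hat\theta$ be the maximizer in Lemma~\ref{lem:post} for
$(S_y^{t_2},t_2)$. Replace $h_t(y,\cdot)$ by $p_{\hat\theta}$ on this
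interval. By part (a), applied at both ends, the term of $y$ in the
potential grows over the interval by at most
\[
CL+\sum_{t=t_1}^{t_2}
\big(\one[y_t=y]\,\hat\theta\cdot z_t-\lambda(\hat\theta)\big).
\]
This is the sum of \eqref{increment} for the new rates, plus $CL$. So
\eqref{telescope} holds for the modified rates with an extra
$\Ot(n_h)$. By part (b), $p_{\hat\theta}$ is within a constant factor
of $\omega_y$. By \eqref{range}, each initial round has $\cL_t\ge-CL$.
The modified rates, still written $h_t$, therefore satisfy the bound in
the claim. They also satisfy
\begin{equation}\label{ratio}
T^{-4}/2\le h_t(y,x)/\omega_y\le CL .
\end{equation}

\emph{Analytic continuation.} In each cell the rate is a single
function $h(u)$ of the local coordinates. We show that it is
holomorphic on the complex polydisc $\|u\|_\infty\le\sqrt L$, where
\begin{equation}\label{flat}
h(u)=h(0)\big(1+O(L^{-1/2})\big).
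\end{equation}
We use the following consequence of Jensen's inequality. If $R\ge0$,
$\E e^R\le T^C$ and $|A|\le\eta(1+R)$ with $\eta=CL^{-3/2}$, then
\begin{equation}\label{tilt}
|\E e^A-1|\le\E e^{\eta(1+R)}-1\le(eT^C)^\eta-1=O(L^{-1/2}).
\end{equation}

Write $x=x_0+\rho\xi$ and $z_0=(1,x_0)$. The ratio $Z(x)/Z(x_0)$ is an
average of terms $e^{\rho w_j\cdot\xi}=1+O(L^{-3/2})$. This already
proves \eqref{flat} for heavy cells.

In a light cell, put $S_0=\rho2^{i/2}G^{1/2}\lfloor v_y\rfloor$. Then
\[
t=(1+\rho\tau)t_0,\qquad
S_y=(1+\rho\tau)\big(S_0+\rho2^{i/2}G^{1/2}\zeta\big).
\]
The first coordinate of $S_0$ is $(1+O(\rho))m_y$ for any label in the
group. So Lemma~\ref{lem:post} applies to $(S_0,t_0)$, and we use its
notation. Up to terms independent of $\theta$,
$\theta\cdot S_y-t\lambda(\theta)$ equals $\phi(\theta)+A$, where
\[
A=-\rho\tau R(\theta)
+(1+\rho\tau)\rho2^{i/2}(\theta-\hat\theta)\cdot G^{1/2}\zeta .
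\]
We have $G\preceq2\Gamma+2I/M$, and $2^i\le2M$ by \eqref{size}. Part
(c) therefore gives $|A|\le CL^{-3/2}(1+R)$ on the polydisc. The
omitted terms cancel in \eqref{ideal}, leaving
\[
\frac{h(u)}{h(0)}=\frac{Z(x_0)}{Z(x)}\cdot
\frac{\E_{\pi'}e^{A+\rho w\cdot\xi}}{\E_\pi e^A},
\]
where $\pi'$ is the probability measure proportional to
$e^{\theta\cdot z_0}d\pi$. Its density with respect to $\pi$ is at most
$T^C$. Part (a) and \eqref{tilt} thus apply to both expectations. In
particular the denominator does not vanish, and \eqref{flat} follows.

For $\star$, take the probability measure proportional to
$e^{\theta\cdot z_0-t_0\lambda}d\nu$, with $R=t_0\lambda$ and
$A=-\rho\tau R+\rho w\cdot\xi$. Here
$\E e^R=\Psi(z_0,0)/\Psi(z_0,t_0)\le T^C$, by the argument for
\eqref{range}. So \eqref{tilt} gives \eqref{flat} again.

\emph{Truncation.} By \eqref{flat}, $g=\sqrt{h/\omega_y}$ is
holomorphic on the polydisc and bounded there by $2g(0)$. By Cauchy's
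estimates, its Taylor coefficients of degree $j$ have absolute sum at
most $2g(0)(2D/\sqrt L)^j$. Let $g_q$ be its truncation at degree $L$,
and let $a$ be the power of two with $g(0)\in[a,2a)$. By \eqref{ratio}
and \eqref{flat}, $a\in[T^{-3},L]$. The coefficient bound gives
$g_q\in\cP_a$ and $|g_q/g-1|\le T^{-3}$ on the unit cube. The rates sum
to at most $CL$ in each round, so replacing $g$ by $g_q$ changes the
total loss by $o(1)$.
\end{proof}

The $g_q$ are chosen in hindsight, and only one negative example is
used per round. The subtracted square in $\ell_{q,t}$ pays for the
resulting sampling error.

\begin{claim}\label{cl:learn}
Given the initial rounds, with probability at least $1-T^{-3}$,
simultaneously for all choices of $g_q\in\cP$,
\[
\sum_{t>T_0}\big(\cL_t(\hat h_t)-\cL_t(\tilde h_t)\big)
\le\Ot(\text{number of occupied cells}).
\]
\end{claim}
\begin{proof}
As a function of the value of $g$, the logarithmic term of
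$\ell_{q,t}$ is $\frac12$-exp-concave. The quadratic term has second
derivative $W_t$ and first derivative between $0$ and $6LW_t$, so it is
$(108L^2)^{-1}$-exp-concave. Their sum is $\alpha$-exp-concave on the
convex hull of $\cP$.

On a convex set in $\mathbb R^J$ of diameter $\Delta$, with
$\alpha$-exp-concave losses whose gradients are bounded by $\gamma$,
Online Newton Step has regret
$O((\alpha^{-1}+\gamma\Delta)J\log T)$~\cite{hak}. On $\cP_a$ we have
$\Delta\le2a$ and $\gamma\le\sqrt J(4/a+18L)$. Averaging over the
$O(L)$ values of $a$ adds $O(\alpha^{-1}\log L)$. Each cell thus has
regret $\Ot(1)$ against $\cP$.

Fix a cell $q$ and $g\in\cP$, and write $\hat g_t$ for the cell's
polynomial in round $t$. Put
\[
X_t=\one[q=q_t']\,W_t\big(g(u_t')^2-\hat g_t(u_t')^2\big).
\]
Then $|X_t|\le27L^2$, and the square subtracted in $\ell_{q,t}(g)$ is
at least $X_t^2/(216L^2)\ge\alpha X_t^2$. The regret bound implies
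\begin{equation}\label{cell}
2\sum_{t:\,q_t=q}\log\frac{g(u_t)}{\hat g_t(u_t)}
\le\sum_t(X_t-\alpha X_t^2)+\Ot(1).
\end{equation}

Let $\E_t$ denote expectation given the rounds before $t$. Using
$e^s\le1+s+s^2$ for $|s|\le1$ and $|X_t-\alpha X_t^2|\le2|X_t|$, we get
\[
\E_t\exp\big(\tfrac\alpha4(X_t-\alpha X_t^2)\big)
\le\exp\big(\tfrac\alpha4\E_tX_t\big).
\]
Hence, except with probability $\delta$,
\[
\sum_t(X_t-\alpha X_t^2)\le\sum_t\E_tX_t+\frac4\alpha\log\frac1\delta .
\]
There are at most $T^2$ possible cells, if labels are numbered in order
of appearance. Take a union bound over these and over a $T^{-3}$-net of
$\cP$ in the supremum norm, which can be chosen of size $e^{O(JL)}$.
Passing from the net to $\cP$ changes both sums by $o(1)$. So the right
side of \eqref{cell} may be replaced by $\sum_t\E_tX_t+\Ot(1)$, for all
$q$ and $g$ at once.

Finally, $y'$ and $x_t$ are independent given the past. With $g=g_q$,
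the sum of $\E_tX_t$ over the cells is therefore
$\sum_y\E_x(\tilde h_t-\hat h_t)(y,x)$. Summing \eqref{cell} over the
occupied cells proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the first copy. The initial rounds cost at most $T_0L=\Ot(K)$.
In later rounds, $\log s\le s-1$ gives
\[
-\log Q_t(y_t)\le-\log\hat h_t(y_t,x_t)+\sum_y\hat h_t(y,x_t)-1 .
\]
The function $\hat h_t$ is determined before $x_t$ is drawn, so the
right side has the same expectation as $\cL_t(\hat h_t)$. By
Claims~\ref{cl:count}, \ref{cl:approx} and~\ref{cl:learn}, with
probability at least $1-2T^{-3}$,
\[
\sum_{t>T_0}\cL_t(\hat h_t)+\sup_P\log\Pbar\le\Ot(K+n_h).
\]
The left side never exceeds $CTL^2$. Taking expectations and using
Claim~\ref{cl:count} gives expected regret $\Ot(K)$.

The second copy has no initial rounds, no light labels and $\Ot(n)$
occupied cells. The same proof, with the bound $Cn$ in
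Lemma~\ref{lem:poisson}, gives it expected regret $\Ot(\E n)$. The
mixture loses at most $\log2$ to the better copy. The argument of
Claim~\ref{cl:time} bounds the time of both.
\end{proof}

\section{Arbitrary Score Classes}\label{sec:general}
Now let $X$ be arbitrary, and let $F$ be any class of measurable
functions $X\to[-B,B]$ containing $0$. Constants depend only on $B$
unless stated otherwise. Both upper bounds below first limit the number
of labels in the model.

\begin{lemma}\label{lem:small}
Suppose that a model has $1/e\le\sum_je^{b_j}\le1$ and uses at most $r$
distinct functions, each bounded by $B+1$. Put $\delta=1/(rT^2)$. The
labels with $e^{b_j}<\delta$ can be replaced by labels with offset
$\log\delta$, using the same functions, so that at most $3rT^2$ labels
remain and $\log\Pbar$ drops by at most $C$ on every sequence.
\end{lemma}
\begin{proof}
For each function $f$, let $\beta$ be the sum of $e^{b_j}$ over the
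removed labels that use $f$. Insert $\lceil\beta/\delta\rceil+T$ labels
with score $\log\delta+f$. Suppose that $k$ observed labels, with $m$
occurrences in all, are assigned to this set. The offset factors,
summed over the assignments, were at most $\beta^k\delta^{m-k}$. They
are now at least $(\beta/\delta)^k\delta^m$, which is the same number.
The normalizer grows by a factor of at most
$1+Cr(T+1)\delta\le1+C/T$.
\end{proof}

\subsection{Stochastic Data}\label{sec:packing}
Fix $\mu$. Let $N(\e)$ be the largest size of an $\e$-separated subset
of $F^+=\{b+f:|b|\le1,\ f\in F\}$ in $L_2(\mu)$. Let $V_T$ be the
minimax value of $\E[-\sum_t\log Q_t(y_t)+\log\Pbar]$ when the $x_t$
are drawn from $\mu$ and the labels from an unknown model $P$.

\begin{theorem}\label{thm:packing}
For every $0<\e\le1$,
\[
V_T\le C\big(T\e^2+N(\e)L^2\big).
\]
Conversely, let $k$ and $N'$ be integers with
$1\le k\le N'\le\min\{N(\e),T^2\}$ and $k\le cT\e^2/L$. For every
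learner there is a model with $k+1$ labels on which
\[
\E\sum_t\log\frac{P(y_t\mid x_t)}{Q_t(y_t)}\ge k\log\frac{N'}k-1 .
\]
The right side is therefore also a lower bound on $V_T$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Assume $N(\e)\le T$, since otherwise uniform
prediction suffices. Write each score as $\lfloor b_j\rfloor+s_j$ with
$s_j\in F^+$. Move $s_j$ to a nearest member of a maximal
$\e$-separated set, and call the change $\Delta_j$. These changes are
uniformly bounded. The Kullback--Leibler divergence per round is thus
at most
\[
C\,\E_x\sum_jP(j\mid x)\Delta_j(x)^2
\le C\sum_je^{b_j}\|\Delta_j\|^2\le C\e^2 .
\]
By data processing, $\E\log\Pbar$ drops by at most $CT\e^2$. Now apply
Lemma~\ref{lem:small}. The resulting model is a multiset of at most
$3T^3$ scores from a fixed list of $O(LN(\e))$. The uniform Bayes
mixture of the pattern distributions of all such multisets loses at
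most $CN(\e)L^2$ to it.

\emph{Lower bound.} Fix an $\e$-separated set of $N'$ scores in $F^+$,
and choose a uniformly random $k$-subset $A$. The model has one label
for each score in $A$, named by that score. It also has a reference
label $0$ with constant score $a=\log k+B+3$. The reference label has
probability at least $3/4$, and each other label has probability
between $c/k$ and $C/k$. Except with probability $T^{-4}$, every label
appears and the reference label is the most frequent.

We recover the score of any other label $y$ from the pattern. For
distinct candidates $s,s'$ put
\[
U_{s,s'}=\sum_t(s-s')(x_t)
\big(\one[y_t=y]-\one[y_t=0]\,e^{s(x_t)-a}\big)
\]
and $\beta=T\|s-s'\|^2/k$. If the score of $y$ is $s$, then
$\E U_{s,s'}=0$. If it is $s'$, then
\[
\E U_{s,s'}=T\,\E_x\big[P(0\mid x)e^{-a}(s-s')(e^{s'}-e^s)\big]
\le-c_1\beta .
\]
The summands are independent and bounded by $C$, with total variance at
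most $C\beta$. By Bernstein's inequality, a deviation of $c_1\beta/3$
has probability at most $2e^{-c_2T\e^2/k}$. This is at most $T^{-9}$ if
the constant in the hypothesis is small enough. Take a union bound over
labels and pairs. The true score is then the only $s$ with
$U_{s,s'}>-c_1\beta/2$ for every $s'\ne s$.

So the features $\mathbf x$ and the pattern $\psi$ determine both $A$
and the named label sequence $\mathbf y$, except with probability
$T^{-3}$. By Fano's inequality, the conditional entropy
$H(A,\mathbf y\mid\psi,\mathbf x)$ is at most $1$. Every learner has
expected loss at least
\[
H(\psi\mid\mathbf x)\ge H(A)+H(\mathbf y\mid A,\mathbf x)-1 .
\]
The middle term on the right is the expected loss of $P$, and
$H(A)\ge k\log(N'/k)$.
\end{proof}

For linear scores with $\mu$ uniform on the cube,
$N(\e)\ge c\,\e^{-D}$, with $c$ depending on $d$ and $B$. Take $N'=4k$
and $\e=c'k^{-1/D}$. For every $n\ge2$, models with at most $n$ labels
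then force expected regret
\[
\Omega\big(\min\{n,\;(T/\log T)^{(d+1)/(d+3)}\}\big),
\]
which matches Theorem~\ref{thm:main} up to logarithmic factors.
Similarly, $N(\e)\asymp\e^{-v}$ gives $V_T=T^{v/(v+2)}$ up to
logarithms.

If $N(\e)\ge T^2$, take $N'=T^2$ and $k=\lfloor cT\e^2/L\rfloor$. When
$k\ge1$ this gives $V_T=\Omega(T\e^2)$. Thus $V_T=o(T)$ exactly when
$F$ is totally bounded in $L_2(\mu)$. If $\log N(\e)\asymp\e^{-p}$,
taking $\e$ to be suitable multiples of $L^{-1/p}$ in the two bounds
gives $V_T=\Theta(T/\log^{2/p}T)$.

\subsection{Adversarial Data}\label{sec:adv}
Consider a complete binary tree with a pair $(x,s)\in X\times\mathbb R$
at each internal node. The class $F$ \emph{$\eta$-shatters} the tree if
every path, with directions $\chi_t=\pm1$, admits an $f\in F$ with
$\chi_t(f(x_t)-s_t)\ge\eta$ at each of its nodes. The sequential
fat-shattering dimension $\fat_\eta(F)$ is the supremum of the depths
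of such trees~\cite{rst}.

\begin{theorem}\label{thm:adv}
If $\fat_\eta(F)$ is finite for every $\eta>0$, some learner has
$\Reg=o(T)$ uniformly over all sequences. Otherwise every learner has
worst-case regret $\Omega(T)$, already with two labels.
\end{theorem}

The counting argument of Theorem~\ref{thm:packing} does not suffice
here. A class can have far more than $T$ behaviors on the sequence, and
an approximation that is good on average can fail on precisely the
rounds where its label occurs. We handle frequent and rare labels
differently.

A \emph{program} outputs a value in $[-B-1,B+1]$ in each round $t$,
given $x_1,\ldots,x_t$ and the earlier rounds in which its own label
occurred. It is \emph{blind} if it ignores those occurrences. It
\emph{errs} on $f$ in a round if it differs from $f(x_t)$ by more than
$3\eta$.

\begin{claim}\label{cl:programs}
Let $0<\eta<1$ and $\fat_\eta(F)<\infty$. There are constants
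$k_\eta$, $\pi_\eta>0$ and $C_\eta$, and for each $T\ge k_\eta$ two
distributions on programs, with the following properties for every
sequence and every $f\in F$.
\begin{enumerate}
\item[(a)] A program from the first distribution is blind. With
probability at least $\pi_\eta$ it errs in at most $\eta T$ rounds.
\item[(b)] Suppose that the label occurs $m\ge k_\eta$ times. With
probability at least $\pi_\eta/m^2$, a program from the second
distribution errs in at most $\eta T$ rounds, and in at most $\eta m$
of those occurrences.
\item[(c)] $F$ splits into at most $T^{C_\eta}$ classes, within which
functions differ by at most $6\eta$ at every $x_t$.
\end{enumerate}
\end{claim}
\begin{proof}
Maintain a set $F'$, initially $F$. At a point $x$, split $F'$ by the
index $\lfloor f(x)/\eta\rfloor$. Two parts that keep the dimension
$\fat_\eta(F')$ have indices at most $2$ apart, since otherwise they
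would combine into a deeper shattered tree. Predict $\eta$ times the
index of such a part, or $0$ if there is none. A \emph{correction}
after an error replaces $F'$ by the part containing $f$, which lowers
the dimension. There are at most $r=\fat_\eta(F)$ corrections.
Correcting every error and classifying functions by their lists of
corrections proves (c).

Put $k_\eta=8(r+1)/\eta$. For (b), guess $m$ with probability
proportional to $m^{-2}$, and suppose that the guess is right.
Independently mark each round with probability $k_\eta/T$ and each
occurrence with probability $k_\eta/m$. Suppose that errors are
corrected only in marked rounds. A round's marks are independent of the
prediction in that round. The expected numbers of errors are therefore
at most $\eta T/8$ overall and $\eta m/8$ on the occurrences.

By Markov's inequality, with probability at least $1/2$ both error
bounds hold and there are at most $8k_\eta$ marks. After each marked
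round the program guesses uniformly between ``no correction'' and the
$O(1/\eta)$ possible indices. All the guesses are right with
probability bounded below independently of $T$ and $m$. For (a), omit
the guess of $m$ and the marks on occurrences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Suppose that the dimensions are finite, and fix $0<\e\le1/2$. Choose an
integer $m_1\ge k_\e$ such that $\e\pi_\e/m^2\ge e^{-\e m}$ for
$m>m_1$. Call an observed label \emph{rare} if it occurs at most $m_1$
times. We will choose $\eta\le\e$ below, independently of $T$.

\emph{The learner.} Generate a random model in three steps. Draw a pool
of $\lceil\sqrt T\rceil$ programs as in (a), at scale $\eta$. Choose
uniformly a nonempty multiset of at most $T^{C'}$ labels, each with a
pool member and an offset in $\e\mathbb Z\cap[-C'L,0]$, where
$C'=C_\e+3$. Finally, let each label independently, with probability
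$\e$, swap its pool member for a fresh program as in (b), at scale
$\e$. The softmax of the offsets plus the program outputs generates
labels sequentially. The learner predicts with the induced law of the
pattern, averaged over all these choices. There are only $e^{o(T)}$
multisets.

\emph{Simplifying the comparator.} Fix a sequence and a model. Replace
its functions by representatives from (c) at scale $\e$, apply
Lemma~\ref{lem:small}, and round the offsets down to $\e\mathbb Z$.
This lowers $\log\Pbar$ by at most $C\e T+C$. Call the new model $P$.

For large $T$, with probability at least $1/2$ the pool contains a
successful program for every representative. Give one to each label
$j$, and let $E_j$ be its set of errors, so that $|E_j|\le\eta T$. The
resulting multiset is chosen with probability $e^{-o(T)}$.

\emph{One injection.} Let $P_\sigma$ be the term of $\sigma$ in
$\Pbar$. Let $b(\sigma)$ count the rounds $t$ in which $y_t$ is rare
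and $t\in E_{\sigma(y_t)}$. Condition on the event that the images of
rare labels do not swap, while the images of the other observed labels
swap to successful programs. By the choice of $m_1$, this event has
probability at least $e^{-3\e T}$.

Along the label sequence given by $\sigma$, each model label now has
expected total absolute score error at most $C\e T$. The logarithms of
the normalizers therefore increase by at most $C\e T$ in expected
total. The score errors of the labels that occur, in the rounds where
they occur, sum to at most $C(\e T+b(\sigma))$. By Jensen's inequality,
given the pool and the multiset, this label sequence has probability at
least
\[
P_\sigma\,e^{-C(\e T+b(\sigma))}.
\]
It remains to show that injections with $b(\sigma)\le2\e T$ carry at
least half of $\Pbar$.

\emph{Permuting rare labels.} Divide the rare labels into classes by
count. Permuting within classes splits the injections into orbits.
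Within an orbit the offset factors and normalizers are constant, so the
$P_\sigma$ differ by a factor of at most $e^{2BT}$.

Classes with fewer than $\e T/m_1^2$ members account for at most $\e T$
rounds. In the other classes, say that $j=\sigma(y)$ is \emph{hit} if
$y$ occurs in a round of $E_j$. If $b(\sigma)>2\e T$, at least
$\e T/m_1$ labels are hit. Each $j$ can be hit by at most $\eta T$
observed labels. Since $k!/(k-r)!\ge(k/e)^r$, a uniformly random member
of the orbit hits $r$ specified labels with probability at most
$(e\eta m_1^2/\e)^r$. Choose $\eta$ small enough. Then the fraction of
the orbit with $b(\sigma)>2\e T$ is at most
\[
2^T(e\eta m_1^2/\e)^{\e T/m_1}\le\tfrac12e^{-2BT}.
\]
These injections carry at most half the weight of the orbit. Hence
$\Reg\le C\e T+o(T)$ on every sequence. Letting $\e$ decrease slowly
with $T$ proves the first statement.

\emph{The converse.} Suppose that $\fat_\eta(F)=\infty$, and take an
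$\eta$-shattered tree of depth $T$. Its values $s_t$ lie in $[-B,B]$.
At each node present $x_t$, draw $y_t=\pm1$ with probability
$1/(1+e^{-y_ts_t})$, and descend in direction $y_t$. After the first
round, no learner beats these probabilities in expectation. Some
$f\in F$ has $y_t(f(x_t)-s_t)\ge\eta$ along the whole path. The model
with the two scores $f$ and $0$ therefore gains at least $c\eta$ in
every round.
\end{proof}

\end{document}
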